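# The Distance Between Imputed and True Responses in Censored Linear Regression with Bounded Follow-up

Claude

*Autonomous unpublished manuscript*

**Abstract:** Variable selectors for censored linear regression often work with Buckley–James imputations in place of the censored responses. When follow-up is bounded the imputations extrapolate, and to our knowledge their average, which estimates the mean log survival time, has been known only to be consistent. We find the minimax rate for this mean when the error density is within a constant factor of a given log-concave density and the hazard rates obey a growth condition. With finitely many sub-exponential covariates, imputation from any root-$n$ consistent slope estimator attains the rate. For normal covariates, independent censoring, and a normal reference density, the rate is $n^{-\min(R^2,1/2)+o(1)}$, where $R^2$ is the coefficient of determination. In that model, with $p$ well-conditioned covariates of which $s$ are relevant, a Dantzig selector followed by a one-dimensional calibration attains the minimax rate whenever $s\log(np)=O(n/\log n)$. For fixed $p$ and log-concave errors with regular tails, we also obtain the limit distribution of the Buckley–James intercept, a question left open by Ding and Nan (2015).

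*Key words and phrases:* Accelerated failure time model, Buckley–James imputation, Dantzig selector, mean survival time, minimax rate.

## 1. Introduction

Clinical studies end while many of their patients are still alive. Linear models for log survival time are nevertheless used to predict how long such patients will live, increasingly from thousands of genomic measurements. A common device is to replace each censored response by an estimate of its conditional mean (Buckley and James (1979)), and to hand the completed data to a variable selector.

Li, Dicker, and Zhao (2014) developed an adaptive Dantzig selector in this way. Their analysis begins with the distance between the imputed and true responses, measured by a covariate-weighted average of the differences. For selection they need this average only with centered covariates. Centering removes the common level of the imputations, yet that level enters every predicted survival time, as well as the intercept in their tuning criterion.

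The level is hard to estimate because it depends on the whole right tail of the errors. Without covariates, the Kaplan–Meier mean is asymptotically normal when censoring is light enough (Gill (1983); Stute (1995)), and the mean is not identified when follow-up stops short of the tail. Covariates can transfer tail information from lightly censored to heavily censored patients (Van Keilegom and Akritas (1999)). The closest work to ours is that of Ding and Nan (2015). They proved that, with an unbounded covariate, a trimmed Buckley–James intercept is consistent however short the follow-up. They gave no rate, and listed the asymptotic distribution as unknown.

It is known in related problems that rates can depend on the relative thickness of two tails. Examples are inverse weighting estimators (Khan and Tamer (2010)) and censored extreme value estimators, for which normal limits require more than half of the extreme observations to be uncensored (Beirlant, Worms, and Worms (2019)). We therefore ask (i) how close the imputed responses are, on average, to the true ones, (ii) whether any method can do better, and (iii) how the answer depends on the covariates that were selected.

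We give three answers, under conditions stated in Section 2. First, a single integral gives the minimax rate, and Buckley–James imputation attains it despite its estimated slopes. Second, for normal covariates and errors with independent censoring, the exponent of this rate is $\min(R^2,1/2)$. Longer follow-up leaves the exponent unchanged, while omitting a relevant covariate can lower it. Third, in that model the rate is attainable at nearly linear sparsity, far beyond the range in which the slopes have root-$n$ estimators.

Section 2 sets out the model and the conditions. Section 3 describes the procedures in low and high dimensions, and Section 4 gives their properties. Section 5 is a discussion. All proofs are in the supplement that follows it.

## 2. Buckley–James Imputation and the Intercept

### 2.1. The imputed responses

Let
$$Y_i=X_i'\beta_0+\epsilon_i,\qquad i=1,\dots,n.$$
The pairs $(X_i,C_i)$ are iid and independent of the iid errors $\epsilon_i$, which have mean $\alpha$. We observe $X_i$, $Y_i^*=Y_i\wedge C_i$, and $\delta_i=I(Y_i\le C_i)$. Write $\mu=EY_i$ and $e_i(\beta)=Y_i^*-X_i'\beta$.

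Let $N_i(\beta)$ be the rank of $e_i(\beta)$ from the top, with censored residuals ranked above uncensored ones in a tie. Set
$$\hat S(t,\beta)=\prod_{i:\,e_i(\beta)\le t}\Big\{1-\frac{\delta_i}{N_i(\beta)}\Big\}\quad\text{for } t<\max_i e_i(\beta),$$
and $\hat S(t,\beta)=0$ otherwise. This is the original convention of Buckley and James, with no trimming. With $0/0=0$, the imputed responses are
$$\hat Y_i(\beta)=Y_i^*+(1-\delta_i)\frac{\int_{e_i(\beta)}^\infty\hat S(t,\beta)\,dt}{\hat S\{e_i(\beta),\beta\}}.$$

Let $\hat\alpha(\beta)$ be the mean of the distribution with survival function $\hat S(\cdot,\beta)$. Self-consistency gives $n^{-1}\sum_i\hat Y_i(\beta)=\hat\alpha(\beta)+\bar X'\beta$ (Susarla, Tsai, and Van Ryzin (1984)). For an initial estimator $\hat\beta$, the average distance between the imputed and true responses is thus
$$\Delta_n=\frac1n\sum_{i=1}^n\{\hat Y_i(\hat\beta)-Y_i\}=\{\hat\alpha(\hat\beta)-\alpha\}+\bar X'(\hat\beta-\beta_0)-(\bar\epsilon-\alpha).\tag{2.1}$$

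### 2.2. Conditions and the rate

Let $f$, $S$, and $\lambda$ be the density, survival function, and hazard of the errors. Let $G$ be the survival function of $D=C-X'\beta_0$, and put
$$A(t)=\int_t^\infty S(u)\,du,\qquad H=SG,\qquad \ell=1-\log H.$$
Fix constants $K>1$ and $K_1$, and a positive log-concave reference density $f_0$ on $\mathbb R$. Choose the origin of the response scale so that $f_0$ has a mode at zero.

**(C1)** $f$ belongs to the class $\mathcal F$ of densities with $f_0/K\le f\le Kf_0$.

**(C2)** $G$ is positive, $G(0)\ge1/K_1$, and $D$ has a hazard $\lambda_G$. When $f=f_0$, we have $\lambda+\lambda_G\le K_1\ell$.

Members of $\mathcal F$ need not be smooth. Condition (C2) allows $C$ to depend on $X$, and allows $C$ to be bounded if $X'\beta_0$ is unbounded below.

Define $t_n$ by $nH(t_n)=1$, and let
$$r_n^2=\int_0^\infty\frac{A(t)S(t)}{1+nH(t)}\,dt,\qquad J_n=\int_{-\infty}^{t_n}S\,\ell\,d\ell.\tag{2.2}$$
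As $f$ ranges over $\mathcal F$, $r_n$ changes only by a bounded factor. We write $\lesssim$ and $\asymp$ for relations that hold up to constants.

For limit distributions in the slow regime we use a further condition.

**(C3)** As $t\to\infty$, $A\lambda/S\to1$ and $\lambda/(\lambda+\lambda_G)\to q\in[0,1]$.

Here $q$ is the limiting probability that a very large residual is uncensored.

## 3. Imputation with Estimated Slopes

### 3.1. Low-dimensional setting

For fixed $p$ we impute once, from a root-$n$ consistent $\hat\beta$, as do Li, Dicker, and Zhao (2014). One choice is Gehan's estimator, which minimizes
$$\sum_{i,j}\delta_i\{e_j(\beta)-e_i(\beta)\}_+ .$$
Ding and Nan (2015, Proposition 3.1) give conditions for its asymptotic linearity with unbounded covariates.

### 3.2. High-dimensional setting

For large $p$ the error in $\hat\beta$ can exceed $r_n$. With normal covariates and independent censoring, we avoid this by estimating only a direction in high dimensions. Split the sample into halves.

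1. On the first half, with design matrix $\mathbf X$, compute the Dantzig selector (Candès and Tao (2007)) for the censoring indicators:
$$\hat\theta\in\arg\min\big\{\|\theta\|_1:\ \|\mathbf X'(\mathbf 1-\boldsymbol\delta-\mathbf X\theta)\|_\infty\le\kappa\sqrt{n\log(np)}\big\}.$$
2. On the second half, compute Gehan's estimator for the single covariate $X_i'\hat\theta$.
3. Impute the second half from this one-covariate fit, and let $\hat\mu$ be the average of its imputed responses.

Step 1 uses Brillinger's (1982) observation that, with normal covariates, linear regression recovers the direction of a single-index model. Steps 2 and 3 use the fact that the linear model holds exactly for any fixed linear score. An imperfect score then lowers $R^2$ without misspecifying the model.

## 4. Theoretical Results

### 4.1. The distance between the imputed and true responses

The map $\beta\mapsto\hat\alpha(\beta)$ is discontinuous, and its jumps are large where few subjects are at risk. Our first result controls it under all small perturbations of the residuals at once. For $\xi\in\mathbb R^n$, let $\hat\alpha[\xi]$ be the intercept computed from the pairs $(e_i(\beta_0)+\xi_i,\delta_i)$.

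**Lemma 1.** *Assume (C1) and (C2). Let $U_i=U(X_i)>0$ satisfy $E\exp(U_i/K_1)\le2$, and let $d=d_n$ satisfy $d\log^3n\to0$. Then*
$$\sup_{\xi:\ |\xi_i|\le dU_i\ \forall i}\big|\hat\alpha[\xi]-\hat\alpha[0]\big|=O_p(dJ_n),\qquad J_n\lesssim\min(\log^2n,\ \sqrt n\,r_n).$$

The lemma involves neither the dimension nor the way the perturbation depends on the data.

**Proposition 1.** *Under the conditions of Lemma 1, suppose that $\max_i|X_i'(\hat\beta-\beta_0)|/U_i=O_p(d)$. Then $\hat\alpha(\hat\beta)-\alpha$ and $\Delta_n$ are $O_p(r_n+dJ_n)$. In particular, they are $O_p(r_n)$ if $p$ is fixed, $\|X\|$ is sub-exponential, and $\hat\beta$ is root-$n$ consistent. The bounds are uniform over $\mathcal F$ if the assumption on $\hat\beta$ is.*

**Proposition 2 (Minimax lower bound).** *Assume (C2), and compute $r_n$ at $f_0$. There is $c>0$ such that, for all large $n$, every estimator $\tilde\alpha$ satisfies*
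$$\sup_{f\in\mathcal F}P_f(|\tilde\alpha-\alpha|\ge cr_n)\ge\tfrac14,$$
*even if $\beta_0$ and the law of $(X,C)$ are known. The same bound holds for $\mu$ when it exists.*

If $Y$ has finite variance, then $\bar Y-\mu=O_p(n^{-1/2})$. So when $\sqrt n\,r_n\to\infty$, no imputation rule makes $\Delta_n=o_p(r_n)$ uniformly over $\mathcal F$.

### 4.2. Limit distributions

Let
$$\mathcal V=\int_{-\infty}^\infty\frac{A^2\lambda}{H}\,dt,\qquad \mathcal V_n=\int_{-\infty}^{t_n}\frac{A^2\lambda}{H}\,dt,\qquad \bar x(t)=E(X\mid D\ge t).$$
With $e_i=e_i(\beta_0)$, let $m_i(t)=\delta_iI(e_i\le t)-\int_{-\infty}^{t\wedge e_i}\lambda(u)\,du$.

**Proposition 3.** *Let the law of the data be fixed, with $f=f_0$, $\|X\|$ sub-exponential, and (C2) in force. Let $\hat\beta$ be root-$n$ consistent, and write $\hat\alpha=\hat\alpha(\hat\beta)$.*

*(a) If $\mathcal V<\infty$, then with $g=-\int A\,\bar x\,d\lambda$,*
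$$\sqrt n(\hat\alpha-\alpha)=-\frac1{\sqrt n}\sum_{i=1}^n\int\frac AH\,dm_i+g'\sqrt n(\hat\beta-\beta_0)+o_p(1).$$
*The limit is therefore normal if $\hat\beta$ is asymptotically linear.*

*(b) If $\mathcal V=\infty$ and (C3) holds with $q=1/2$, then $(n/\mathcal V_n)^{1/2}(\hat\alpha-\alpha)\Rightarrow\mathcal N(0,1)$.*

*(c) If (C3) holds with $q<1/2$, then $(\hat\alpha-\alpha)/A(t_n)\Rightarrow L_q$, the limit in law as $k\to\infty$ of*
$$L_{q,k}=\Gamma_{k+1}^q\Big\{q\sum_{i=1}^k\log\frac{\Gamma_{i+1}}{\Gamma_i}\prod_{j=i+1}^k\Big(1-\frac{B_j}{j}\Big)-1\Big\}.$$
*Here the $\Gamma_i$ are the points of a unit Poisson process, and the $B_j$ are Bernoulli$(q)$ variables, independent of each other and of the process. We have $L_0=-1$, and $L_q$ is not normal for $q>0$.*

*Under (C3) these cases are exhaustive, and $r_n=n^{-\min(q,1/2)+o(1)}$.*

In cases (b) and (c), (2.1) shows that $\Delta_n$ has the same limit as $\hat\alpha-\alpha$.

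### 4.3. Normal covariates and the coefficient of determination

In this subsection $X\sim\mathcal N(0,\Sigma)$, and $v=\beta_0'\Sigma\beta_0>0$ is fixed. The censoring variable is independent of $X$, with a fixed law that is bounded above.

**Corollary 1.** *For each reference density below, (C2) and (C3) hold at $f=f_0$.*

*(a) Let $f_0$ be the $\mathcal N(0,\sigma^2)$ density, and let $R^2=v/(v+\sigma^2)$. Then $q=R^2$ and*
$$r_n=n^{-\min(R^2,\,1/2)+o(1)},$$
*with $r_n\asymp n^{-1/2}$ if $R^2>1/2$. If $R^2<1/2$, a lower bound $n^{-R^2+o(1)}$ holds, with probability $1/8$, even over the log-concave members of $\mathcal F$.*

*(b) Suppose in addition that $C\equiv\tau$, and let $z=\tau/(v+\sigma^2)^{1/2}$. If $R^2<1/2$, then*
$$r_n\asymp n^{-R^2}(\log n)^{R^2-1}\exp\big\{-z\sqrt{2R^2(1-R^2)\log n}\big\}.$$
*If $R^2=1/2$, then $r_n\asymp n^{-1/2}$ exactly when $z>0$, that is, when follow-up outlasts the median survival time.*

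*(c) If $f_0(t)=\exp(t-e^t)$, then $r_n\asymp n^{-1/2}$. If $f_0$ is the standard logistic density, then $r_n=\exp\{-(1+o(1))\sqrt{2v\log n}\}$.*

The simulations of Li, Dicker, and Zhao (2014) use extreme value errors, and so lie in the root-$n$ regime. With normal errors of the same variance, their two low-dimensional designs with independent covariates would have exponents $0.18$ and $0.47$. With logistic errors, no polynomial rate would be attainable over $\mathcal F$.

With normal errors, the regression of $Y$ on a fixed subset of the covariates is again a model of this form, provided the subset has positive $R^2$. Imputation from the subset has the exponent given by its own $R^2$. An omitted covariate is thus harmless to the root-$n$ rate of the slopes, but can cost a power of $n$ in the imputations.

**Proposition 4 (High dimensions).** *Let $f_0$ be the $\mathcal N(0,\sigma^2)$ density. Suppose that $\max_j\Sigma_{jj}\le K_1$, the eigenvalues of $\Sigma$ are at least $1/K_1$, $\|\beta_0\|_0\le s$, and $s\log(np)=o(n)$. If $\kappa$ is a sufficiently large constant, depending only on $K_1$, then for a constant $c_1$ the estimator of Section 3.2 satisfies*
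$$\hat\mu-\mu=O_p\big(r_n\,n^{c_1s\log(np)/n}\big)$$
*uniformly over $\mathcal F$. It therefore attains the minimax exponent. It attains the minimax rate $r_n$ if $s\log(np)=O(n/\log n)$, or if $R^2>1/2$.*

## 5. Discussion

With bounded follow-up, the right tail of the errors is seen only in patients who had a poor prognosis but did much better than predicted. The proportion of such patients depends on the predictive power of the covariates. This is why the quality of a variable selector affects the rate of convergence of the imputations.

Our lower bounds concern a nonparametric neighborhood of the error law. A correct parametric model for the tail would evade them, but below the threshold the data cannot detect the departures from that model that matter. We have not sought optimal constants or constructed confidence intervals. Proposition 4 uses normal covariates and independent censoring in an essential way, and it would be useful to know what replaces it for other designs.

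## Supplement: Proofs

### S1. Preliminaries

For $f=f_0$, the hazard is nondecreasing and the density is nonincreasing on $[0,\infty)$. Hence
$$A\lambda\le S\ \text{ on }\mathbb R,\qquad A\lambda\ge S/2\ \text{ on }[0,\infty).\tag{S1.1}$$
These bounds, and the bound $\ell'=\lambda+\lambda_G\lesssim\ell$, hold up to constants throughout $\mathcal F$. Since $H$ decreases and $\int_t^\infty AS=A(t)^2/2$,
$$A(t)^2\le2\{1+nH(t)\}\int_t^\infty\frac{AS}{1+nH}\le2\{1+nH(t)\}r_n^2,\qquad t\ge0.\tag{S1.2}$$
In particular $r_n^2\gtrsim1/n$. On $(-\infty,0]$, $H$ is bounded below, $A\lesssim1+|t|$, and $f$ has an exponential tail. Therefore
$$\int_{-\infty}^\infty\frac{A^2\lambda}{1+nH}\lesssim r_n^2.\tag{S1.3}$$
For any event $B$, Jensen's inequality applied to $E(e^{U/K_1}\mid B)$ gives
$$E(UI_B)\lesssim P(B)\{1-\log P(B)\}.\tag{S1.4}$$

Write $\hat S=\hat S(\cdot,\beta_0)$, $N(t)=\#\{i:e_i\ge t\}$, and $T=\max_ie_i$. Define
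$$Q(t)=\frac{\prod_{e_i\le t}(1-\delta_i/N_i)}{S(t\wedge T)}-1=-\sum_i\int_{-\infty}^{t\wedge T}\frac{\hat S(u-)}{S(u)N(u)}\,dm_i(u).$$
This is the martingale of Gill (1983, Section 2), with predictable variation $d\langle Q\rangle=(\hat S_-/S)^2\lambda N^{-1}dt$ up to $T$.

Let $\Omega_M$ be the event that $1+Q\le M$ and $N\ge nH/M$ on $(-\infty,T]$, that $nH(T)\ge1/M$, and that $T\ge0$. These four requirements fail with probabilities at most
$$1/M,\qquad Me^{1-M},\qquad 1/M,\qquad \{1-H(0)\}^n,$$
respectively. The first bound is Doob's inequality, the second is due to Wellner (1978), and the others hold because the $H(e_i)$ are uniform. It thus suffices to work on $\Omega_M$, allowing constants to depend on $M$. On this event $N\gtrsim1+nH$ up to $T$, and $nH(T)\le M$.

We use Lenglart's inequality in the following form: a local martingale with predictable variation $O_p(a_n^2)$ has supremum $O_p(a_n)$. For this and the martingale central limit theorem, see Andersen et al. (1993, Section II.5).

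### S2. Proof of Lemma 1

We may assume that $\max_iU_i\le2K_1\log n$. Put $\omega=4K_1d\log n$, so that $|\xi_i|\le\omega/2$. Define $t^*$ by $nH(t^*)=1/M$, so that $T\le t^*$. We have $\ell'\lesssim\log n$ on $(-\infty,t^*+1]$. On that range, $S$, $G$, $H$, and $\ell$ change by bounded factors over distances of order $\omega$.

*Ranks.* A superscript $\xi$ marks quantities computed from the perturbed residuals. Both $N_i$ and $N_i^\xi$ are $\gtrsim nH(e_i)$. Indeed, if $e_i+2\omega\le T$, both are at least $N(e_i+2\omega)$, and otherwise $nH(e_i)\lesssim nH(T)\le M$. Moreover,
$$|N_i^\xi-N_i|\le\sum_{j\ne i}I_{ij},\qquad I_{ij}=I\{|e_i-e_j|\le d(U_i+U_j)\}.$$
Define
$$W_1(t)=\sum_{i\ne j}\frac{\delta_iI_{ij}I(e_i\le t)}{\{nH(e_i)\}^2},\qquad W_2(t)=\sum_i\frac{\delta_iI(|t-e_i|\le dU_i)}{nH(e_i)},$$
summing only over subjects with $e\le t^*$ and $U\le2K_1\log n$. On our event this includes everyone. Neither function depends on $\xi$.

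*Expectations.* Let $w\ge0$ and $\bar w(x)=\sup_{|u-x|\le\omega}(wf/S^2)(u)$. In a term of $\int w\,dW_1$, integrate first over $\epsilon_i$, which is confined to an interval of length $2d(U_i+U_j)$ about $e_j$. Then apply (S1.4) to the event $\{D_i\ge e_j-\omega\}$. This yields
$$E\int w\,dW_1\lesssim d\,E\Big[\bar w(e)\frac{\ell(e)+U}{G(e)};\ e\le t^*,\ U\le2K_1\log n\Big].\tag{S2.1}$$

For $w=1$ we have $\bar w\lesssim\ell/S$. Since $E\{1/H(e);\,e\le t^*\}\lesssim\log n$, it follows that $EW_1(\infty)\lesssim d\log^3n\to0$.

For $w=A$ we have $\bar w\lesssim1$ by (S1.1). By (S1.4),
$$E\{UI(e\ge t)\}\lesssim H(t)\ell(t)\le E\{\ell(e)I(e\ge t)\}.$$
Hence $E\{U\phi(e)\}\lesssim E\{\ell(e)\phi(e)\}$ for every nondecreasing $\phi\ge0$. Taking $\phi(t)=1/G(t\wedge t^*)$ gives
$$E\int SW_1\,dt=E\int A\,dW_1\lesssim d\Big\{\int_{-\infty}^{t^*}S\ell\,d\ell+S(t^*)\ell(t^*)\Big\}\lesssim dJ_n.$$
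The last step uses $S(t_n)\log^2n\lesssim J_n$, which is immediate from (2.2). Similarly, (S1.4) gives $E\int SW_2\,dt\lesssim d\int_{-\infty}^{t^*}f\ell\,dt\lesssim dJ_n$.

*Comparison of the curves.* Before the largest residual, all Kaplan–Meier factors lie in $[1/2,1]$, where the logarithm is 2-Lipschitz. For $t<T^\xi$, keeping only the factors with $e_i\le t-\omega$ shows that
$$\hat S^\xi(t)\le\hat S(t-\omega)\exp\{O(W_1(\infty))\}.$$
Thus $\hat S^\xi\lesssim S$ with probability tending to one. For $t<T\wedge T^\xi$, comparing the two products factor by factor gives $|\log(\hat S^\xi/\hat S)|\lesssim W_1+W_2$. Therefore
$$\sup_\xi|\hat S^\xi(t)-\hat S(t)|\lesssim S(t)\{W_1(t)+W_2(t)\}+S(T)I(|t-T|\le\omega).\tag{S2.2}$$
Since $nH(T)\le M$, we have $S(T)\le MS(t_n)$, and so $\omega S(T)\lesssim dJ_n/\log n$. Integrating (S2.2) proves the first assertion.

*Bounds on $J_n$.* Clearly $J_n\le\ell(t_n)^2/2\lesssim\log^2n$. For $u\ge0$, the bound $\ell'\lesssim\ell$ and the Cauchy–Schwarz inequality give
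$$\int_u^{t_n}S\ell\,d\ell\lesssim\Big(\int_0^{t_n}\frac AG\Big)^{1/2}\Big(\int_u^\infty\frac{S^2}{A}G\ell^4\Big)^{1/2}\lesssim\sqrt n\,r_n\Big\{\int_u^\infty f(1-\log S)^4\Big\}^{1/2}.\tag{S2.3}$$
Here we used $S^2/A\lesssim f$, from (S1.1), and $G\ell^4\lesssim(1-\log S)^4$. Taking $u=0$ gives $J_n\lesssim\sqrt n\,r_n$. ∎

We record two consequences for a fixed law. First, letting $u\to\infty$ in (S2.3) shows that
$$J_n=o(\sqrt n\,r_n)\quad\text{if }\sqrt n\,r_n\to\infty.\tag{S2.4}$$
Second, if $J_n$ is bounded, then for every $\eta>0$,
$$\lim_{u\to\infty}\limsup_nP\Big(\int_{|t|>u}\sup_\xi|\hat S^\xi-\hat S|\,dt>\eta d\Big)=0.\tag{S2.5}$$
To see this, use $w(x)=\int_x^\infty S(t)I(|t|>u)\,dt$ in (S2.1). Then $\bar w$ is bounded and tends to zero pointwise, while $\{\ell(e)+U\}/G(e)$ is integrable. Dominated convergence handles $W_1$. The term $W_2$ contributes at most a multiple of $d\int_{|t|>u-1}f\ell$, and the last term of (S2.2) contributes $O(d/\log n)$.

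### S3. Proofs of Propositions 1 and 2

**Proof of Proposition 1.** Integration by parts gives
$$\hat\alpha(\beta_0)-\alpha=\int_{-\infty}^TSQ\,dt-A(T)=\int_{-\infty}^TA\,dQ-A(T)\{1+Q(T)\}.\tag{S3.1}$$
On $\Omega_M$, the stochastic integral has predictable variation $\lesssim r_n^2$ by (S1.3), and $A(T)\lesssim r_n$ by (S1.2). Thus (S3.1) is $O_p(r_n)$.

Now apply Lemma 1 with $\xi_i=-X_i'(\hat\beta-\beta_0)$, and use (2.1), $J_n\gtrsim1$, and $r_n\gtrsim n^{-1/2}$. For fixed $p$, take $U=1+\|X\|$ and $d=n^{-1/2}$, enlarging $K_1$ if necessary. All constants depend only on $f_0$, $K$, and $K_1$. ∎

**Proof of Proposition 2.** We use Le Cam's two-point method. Unsubscripted quantities refer to $f_0$. For small $c>0$, let $f_1$ have hazard $\lambda(1+\eta)$, where
$$\eta(t)=\frac{c\,A(t)}{r_n\{1+nH(t)\}}\,I(t\ge0).$$
By (S1.2), $\eta\le\sqrt2c\,(1+nH)^{-1/2}$. Using also (S1.1),
$$\int\eta\lambda\le\sqrt2c\int_0^{t_n}(nH)^{-1/2}d\ell+\frac c{r_n}\int_{t_n}^\infty S\le2\sqrt2c+2c\le5c.$$
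Hence $e^{-5c}\le f_1/f_0\le1+\sqrt2c$, and $f_1\in\mathcal F$ for small $c$.

The Kullback–Leibler divergence between the laws of the two censored samples is
$$n\int H\lambda\{\eta-\log(1+\eta)\}\le\frac n2\int H\lambda\eta^2\le\frac{c^2}2.$$
By Pinsker's inequality, their total variation distance is at most $c/2$. The two error means differ by
$$\int S(t)\Big\{1-\exp\Big(-\int_{-\infty}^t\eta\lambda\Big)\Big\}dt\ge e^{-5c}\int A\lambda\eta\ge\tfrac12e^{-5c}c\,r_n.$$
An estimator errs by at least half of this difference, under one of the two laws, with probability at least $(1-c/2)/2\ge1/4$. The two values of $\mu$ differ by the same amount. ∎

### S4. Proof of Proposition 3

By (S1.1) and (2.2), $r_n^2\asymp\mathcal V_n/n+A(t_n)^2$.

Under (C3), $d\log A/d\ell\to-q$ and $d\log S/d\ell\to-q$. As functions of $H$, both $A$ and $S$ are therefore regularly varying at zero with index $q$. Changing variables to $H$ and applying Karamata's theorem gives three cases.

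- If $q>1/2$, then $\mathcal V<\infty$.
- If $q=1/2$, then $\mathcal V_n$ is slowly varying and $A(t_n)^2=o(\mathcal V_n/n)$.
- If $q<1/2$, then for each $x>0$,
$$\frac1{A(t_n)^2}\int_{nH\ge x}\frac{A^2\lambda}{nH}\,dt\to\frac{q\,x^{2q-1}}{1-2q}.\tag{S4.1}$$

This proves the last assertion of the proposition. It also shows that $r_n\asymp A(t_n)$ when $q<1/2$.

**Part (a).** Here $\sqrt n\,r_n$ and $J_n$ are bounded. Since $T\to\infty$ in probability, (S1.2) gives
$$nA(T)^2\lesssim\int_T^\infty AS/H=o_p(1).$$
Consider the martingale $\sqrt n\int A\,dQ+n^{-1/2}\sum_i\int(A/H)\,dm_i$. Its predictable variation over $(-\infty,u]$ is $o_p(1)$, by uniform consistency of $\hat S$ and $N/n$. Over $(u,\infty)$ it is $O_p(\int_u^\infty A^2\lambda/H)$. Letting $u\to\infty$ in (S3.1) proves the expansion when $\hat\beta=\beta_0$.

Now fix $u$, and let $h=\beta-\beta_0$ range over $\|h\|\le M/\sqrt n$. Put
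$$\hat H_h(t)=\frac1n\sum_iI(e_i-X_i'h\ge t),\qquad\hat P_h(t)=\frac1n\sum_i\delta_iI(e_i-X_i'h\le t),$$
with expectations $H_h$ and $P_h$. Let $\hat\Lambda_h=\int d\hat P_h/\hat H_h$ and $\Lambda_h=\int dP_h/H_h$. Almost surely, for every $h$, at most $p+1$ uncensored residuals tie. Hence $-\log\hat S(t,\beta_0+h)=\hat\Lambda_h(t)+O_p(1/n)$ uniformly in $h$ and $t\le u$.

The indicators above form Vapnik–Chervonenkis classes, and they are $L^2$-continuous at $h=0$, uniformly in $t$. So $\sqrt n(\hat P_h-P_h)$ and $\sqrt n(\hat H_h-H_h)$ differ by $o_p(1)$, uniformly, from their versions at $h=0$. Those versions have continuous weak limits. Substitute them into
$$\hat\Lambda_h-\Lambda_h=\int\frac{d(\hat P_h-P_h)}{\hat H_h}-\int\frac{\hat H_h-H_h}{\hat H_hH_h}\,dP_h.$$
On $(-\infty,u]$, $1/\hat H_h$ is monotone and converges uniformly to $1/H$, while $P_h\to P_0$ in total variation. Integration by parts then gives, uniformly,
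$$\hat\Lambda_h-\Lambda_h=\hat\Lambda_0-\Lambda_0+o_p(n^{-1/2}).$$

The deterministic term satisfies
$$\Lambda_h'(t)-\lambda(t)=\frac{E\big[S(t+X'h)\,I(D\ge t+X'h)\{\lambda(t+X'h)-\lambda(t)\}\big]}{H_h(t)}.$$
The event $|X'h|>1$ contributes $O\{P(|X'h|>1)\}=o(\|h\|)$ to the integral over $t\le u$. On $(-\infty,u+1]$, $\lambda$ is increasing, bounded, and absolutely continuous, so its translates are differentiable in $L^1$. Dominated convergence gives
$$\Lambda_h(t)-\Lambda_0(t)=h'\int_{-\infty}^t\bar x\,d\lambda+o(\|h\|).$$
Consequently, uniformly in $h$ and $t\le u$,
$$\hat S(t,\beta_0+h)-\hat S(t,\beta_0)=-S(t)\,h'\int_{-\infty}^t\bar x\,d\lambda+o_p(n^{-1/2}).$$

Integrate over $[-u,u]$, bound the remainder by (S2.5), and let $u\to\infty$. The integral defining $g$ converges absolutely. Indeed, $\|\bar x\|\lesssim\ell$ by (S1.4), and integration by parts gives
$$\int A\ell\,d\lambda\le\sup(S\ell)+\int f\ell<\infty,$$
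because $J_n$ is bounded. This proves (a).

**Part (b).** By Lemma 1 and (S2.4), we may take $\hat\beta=\beta_0$. Choose $k_n\to\infty$ so slowly that, with $nH(s_n)=k_n$,
$$\int_{s_n}^\infty\frac{A^2\lambda}{1+nH}=o(\mathcal V_n/n).$$
This is possible because the relation holds for each constant $k_n$. By (S1.2) and Lenglart's inequality, both $A(T)$ and the part of (S3.1) beyond $s_n$ are negligible.

On $(-\infty,s_n]$, $N/(nH)\to1$ uniformly in probability (Wellner (1978)). Also $Q\to0$ uniformly there, since $\int_{-\infty}^{s_n}\lambda/(nH)\le1/k_n$. The predictable variation of $\int_{-\infty}^{s_n}A\,dQ$ is therefore $\{1+o_p(1)\}\mathcal V_n/n$.

The integrand $A\hat S_-/(SN)$ is $O_p(r_n/\sqrt{k_n})$ on $[0,s_n]$ by (S1.2), and is $O_p\{(1+|t|)/n\}$ for $t<0$. The Lindeberg condition follows, and the martingale central limit theorem proves (b).

**Part (c).** Since $A(t_n)=n^{-q+o(1)}$, Lemma 1 again lets us take $\hat\beta=\beta_0$. Order the residuals as $e_{(1)}>e_{(2)}>\cdots$, and let $x=e_{(k+1)}$. Splitting $\int(\hat S-S)$ at $x$ gives
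$$\hat\alpha-\alpha=\int_{-\infty}^xA\,dQ+\{1+Q(x)\}\,\Xi_{n,k},$$
$$\Xi_{n,k}=S(x)\sum_{i=1}^k(e_{(i)}-e_{(i+1)})\prod_{j=i+1}^k\Big(1-\frac{\delta_{(j)}}j\Big)-A(x).$$

The $H(e_i)$ are iid uniform. Given the residuals, the $\delta_i$ are independent with means $(\lambda/\ell')(e_i)$. Hence $(nH(e_{(i)}),\delta_{(i)})_{i\le k+1}$ converges in law to $(\Gamma_i,B_i)_{i\le k+1}$. As functions of $H$, $S/A$ is slowly varying and $S/(A\ell')\to q$. Thus, jointly,
$$\frac{A(x)}{A(t_n)}\Rightarrow\Gamma_{k+1}^q,\qquad\frac{S(x)}{A(x)}(e_{(i)}-e_{(i+1)})\Rightarrow q\log\frac{\Gamma_{i+1}}{\Gamma_i},$$
and so $\Xi_{n,k}/A(t_n)\Rightarrow L_{q,k}$.

Let $n\to\infty$ and then $k\to\infty$. With probability tending to one, $nH(x)\ge k/2$. Lenglart's inequality and (S4.1) then give
$$Q(x)=O_p(k^{-1/2}),\qquad\int_{-\infty}^xA\,dQ=O_p\{k^{q-1/2}A(t_n)\}.$$
Because $(\hat\alpha-\alpha)/A(t_n)$ is tight, its difference from $\Xi_{n,k}/A(t_n)$ vanishes in probability in this iterated limit. The laws of $L_{q,k}$ are therefore Cauchy in the Prokhorov metric, and their limit is the limit law of $(\hat\alpha-\alpha)/A(t_n)$.

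Clearly $L_0=-1$. For $q>0$, the standard exponential variable $E_1=\log(\Gamma_2/\Gamma_1)$ is independent of all the other variables in $L_{q,k}$. Its coefficient is $q\Gamma_{k+1}^q\prod_{j=2}^k(1-B_j/j)$. This converges almost surely to some $V\in(0,\infty)$, since $\sum_j(B_j-q)/j$ converges and $\Gamma_k/k\to1$.

Passing to a subsequence, $L_q$ has the law of $L'+VE_1$, with $E_1$ independent of $(L',V)$. Hence $P(L_q>y)\ge c\,e^{-y/c}$ for some $c>0$ and all $y\ge0$, which excludes normality. ∎

### S5. Proofs of Corollary 1 and Proposition 4

**Proof of Corollary 1.** We have $G(t)=E\bar\Phi\{(t-C)/\sqrt v\}$, where $\bar\Phi$ is the standard normal survival function. The density of $D$ is $v^{-1}E\{-X'\beta_0I(D\ge t)\}$, so $\lambda_G\lesssim\ell$ by (S1.4).

If $P(C>c_0)>0$, values of $C$ below $c_0-1$ contribute a vanishing fraction of $G(t)$ and of its density as $t\to\infty$. Since $C$ is bounded above, $\lambda_G(t)\sim t/v$.

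The three reference densities have $\lambda\sim t/\sigma^2$, $\lambda=e^t$, and $\lambda\to1$. Each satisfies $\lambda\lesssim\ell$ and $A\lambda/S\to1$, and the values of $q$ are $R^2$, $1$, and $0$. The rates in (a) and (c) follow from Section S4. In the logistic case we use $r_n\asymp A(t_n)\asymp e^{-t_n}$ and $t_n\sim\sqrt{2v\log n}$.

For the log-concave lower bound, take $\sigma=1$ and a smooth nonzero $\psi\ge0$ supported in $[0,1]$. Let
$$f_1(t)=f_0(t)-a_n\psi'(t-t_n),\qquad a_n=c\,f_0(t_n+1)/t_n^2=n^{-R^2+o(1)}.$$
The function $f_1/f_0-1$ and its first two derivatives are $O(c)$. For small $c$, $f_1$ is therefore a log-concave member of $\mathcal F$. The means differ by $a_n\int\psi$. The two sample laws agree on $\{T<t_n\}$, an event of probability $(1-1/n)^n\ge1/4$. The two-point bound gives the claim.

For (b), scale so that $v=q$ and $\sigma^2=1-q$. As $t\to\infty$,
$$H(t)\asymp t^{-2}\exp\Big[-\frac{\{t-(1-q)z\}^2}{2q(1-q)}\Big],\qquad A(t)\asymp t^{-2}\exp\Big\{-\frac{t^2}{2(1-q)}\Big\}.$$
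Thus $\{t_n-(1-q)z\}^2=2q(1-q)(\log n-\log\log n)+O(1)$. Substitution in $A(t_n)$ gives the displayed rate. If $q=1/2$, then $A^2\lambda/H\asymp t^{-1}e^{-2zt}$, which is integrable at infinity exactly when $z>0$. ∎

**Proof of Proposition 4.** *The direction.* Normal integration by parts gives $E\{X(1-\delta)\}=\gamma\Sigma\beta_0$. Here $\gamma=Ef_Y(C)$, with $f_Y$ the density of $Y$. The constant $\gamma$ is at most $(2\pi v)^{-1/2}$, and is bounded below uniformly over $\mathcal F$.

The variables $X_j(1-\delta-\gamma X'\beta_0)$ are centered, with sub-exponential norms bounded in terms of $K_1$. By Bernstein's inequality, $\gamma\beta_0$ is feasible in Step 1 with probability tending to one. On this event, $h=\hat\theta-\gamma\beta_0$ satisfies
$$\|h\|_1\le2\sqrt s\,\|h\|_2,\qquad\|\mathbf Xh\|_2^2\le2\kappa\sqrt{n\log(np)}\,\|h\|_1.$$
Theorem 1 of Raskutti, Wainwright, and Yu (2010) states that, for $n_1$ iid $\mathcal N(0,\Sigma)$ rows, with probability tending to one and for all $h$,
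$$\frac{\|\mathbf Xh\|_2}{\sqrt{n_1}}\ge\frac14\|\Sigma^{1/2}h\|_2-9\Big(\max_j\Sigma_{jj}\frac{\log p}{n_1}\Big)^{1/2}\|h\|_1.$$
Together these bounds give $\|\Sigma^{1/2}h\|_2^2\lesssim s\log(np)/n$.

*The working model.* Condition on the first half. Put $Z=X'\hat\theta/\|\Sigma^{1/2}\hat\theta\|_2$ and $b=\operatorname{Cov}(Y,Z)$. Rescaling the score does not change $\hat\mu$. We have $b>0$ and
$$0\le\varrho:=v-b^2\le\|\Sigma^{1/2}h\|_2^2/\gamma^2\lesssim s\log(np)/n.$$
In the model $Y=bZ+\epsilon'$, the error $\epsilon'=\epsilon+X'\beta_0-bZ$ is independent of $(Z,C)$ and has mean $\mu$. Its density is within a factor $K$ of the $\mathcal N(0,\sigma^2+\varrho)$ density. After rescaling the response, (C1) and (C2) hold with uniform constants.

*The slope.* Let $e_i$ now denote the residuals of the working model, and let $n_2$ be the size of the second half. Gehan's estimating function
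$$\Psi(y)=n_2^{-2}\sum_{i,j}\delta_i(Z_i-Z_j)\,I(e_i-yZ_i\le e_j-yZ_j)$$
is nondecreasing term by term (Fygenson and Ritov (1994)). Its variance is $O(1/n)$. By symmetry,
$$E\Psi(0)\propto E\Big\{(Z_1-Z_2)\int I(D_1\wedge D_2\ge t)\,S(t)f(t)\,dt\Big\}=0,$$
with $D$, $S$, and $f$ those of the working model.

To bound the increments from below, keep only pairs with $|Z_i|,|Z_j|\le1$ and $Z_i-Z_j\ge1$, with both censoring variables at least a median $c_0$ of $C$, and with both errors in a fixed interval below $c_0-\sqrt v$. Such pairs are uncensored, and the error density is bounded below on that interval. Hence $\operatorname{sgn}(y)E\Psi(y)\gtrsim|y|$ for $|y|\le1$. Chebyshev's inequality and monotonicity give $\hat b-b=O_p(n^{-1/2})$, uniformly.

Proposition 1 and $\bar Z=O_p(n^{-1/2})$ now yield $\hat\mu-\mu=O_p\{r_n(b)\}$, where $r_n(b)$ is the rate (2.2) of the working model.

*Comparison of the rates.* Let a subscript $b$ mark the working model with its normal reference density. Normal tail bounds give, for $t\ge0$ and a constant $c_2$,
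$$A_b\lesssim Ae^{c_2\varrho(1+t^2)},\qquad S\le S_b\lesssim Se^{c_2\varrho(1+t^2)},\qquad G_b\gtrsim Ge^{-c_2\varrho(1+t^2)}.$$
For the last bound, restrict to $C\ge c_0$, which accounts for at least half of $G(t)$. The range $t>c_3\sqrt{\log n}$ contributes $O(1/n)$ to $r_n(b)^2$ when $c_3$ is large. Hence $r_n(b)\lesssim r_nn^{O(\varrho)}$, which is the stated bound.

If $R^2>1/2$, then $A/G\lesssim e^{-ct^2}$ for some $c>0$. Since $\varrho\to0$, the integral $\int_0^\infty A_b/G_b$ is bounded, and it dominates $nr_n(b)^2$. Optimality in all cases follows from Proposition 2. ∎

## References

Andersen, P. K., Borgan, Ø., Gill, R. D. and Keiding, N. (1993). *Statistical Models Based on Counting Processes*. Springer, New York.

Beirlant, J., Worms, J. and Worms, R. (2019). Estimation of the extreme value index in a censorship framework: asymptotic and finite sample behavior. *J. Statist. Plann. Inference* **202**, 31–56.

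Brillinger, D. R. (1982). A generalized linear model with "Gaussian" regressor variables. In *A Festschrift for Erich L. Lehmann*, 97–114. Wadsworth, Belmont.

Buckley, J. and James, I. (1979). Linear regression with censored data. *Biometrika* **66**, 429–436.

Candès, E. and Tao, T. (2007). The Dantzig selector: statistical estimation when $p$ is much larger than $n$. *Ann. Statist.* **35**, 2313–2351.

Ding, Y. and Nan, B. (2015). Estimating mean survival time: when is it possible? *Scand. J. Statist.* **42**, 397–413.

Fygenson, M. and Ritov, Y. (1994). Monotone estimating equations for censored data. *Ann. Statist.* **22**, 732–746.

Gill, R. D. (1983). Large sample behaviour of the product-limit estimator on the whole line. *Ann. Statist.* **11**, 49–58.

Khan, S. and Tamer, E. (2010). Irregular identification, support conditions, and inverse weight estimation. *Econometrica* **78**, 2021–2042.

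Li, Y., Dicker, L. and Zhao, S. D. (2014). The Dantzig selector for censored linear regression models. *Statist. Sinica* **24**, 251–268.

Raskutti, G., Wainwright, M. J. and Yu, B. (2010). Restricted eigenvalue properties for correlated Gaussian designs. *J. Mach. Learn. Res.* **11**, 2241–2259.

Stute, W. (1995). The central limit theorem under random censorship. *Ann. Statist.* **23**, 422–439.

Susarla, V., Tsai, W. Y. and Van Ryzin, J. (1984). A Buckley–James-type estimator for the mean with censored data. *Biometrika* **71**, 624–625.

Van Keilegom, I. and Akritas, M. G. (1999). Transfer of tail information in censored regression models. *Ann. Statist.* **27**, 1745–1784.

Wellner, J. A. (1978). Limit theorems for the ratio of the empirical distribution function to the true distribution function. *Z. Wahrsch. Verw. Gebiete* **45**, 73–88.
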